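# Fully Random Stochastic Integer Programming: Limit Theorems under a Sharp Integrability Condition

Claude

*Autonomous unpublished manuscript*

We prove a uniform central limit theorem for sample average approximations of two-stage mixed-integer linear programs in which all second-stage data, including the recourse matrix, may be random. Neither the support nor the integer variables need be bounded. We assume a bounded first-stage set and finite second-stage values. The data are polynomials in a random vector that has a conditional density given the remaining randomness. The polynomials in the recourse matrix have rational coefficients, and the cost coefficients satisfy a rationality or finiteness condition. The only further hypothesis is square integrability of an envelope with a logarithmic weight. For an explicit family of programs this hypothesis is also necessary. Neither the rationality of the recourse coefficients nor the density assumption can be dropped. For a fixed rational recourse matrix, no density is needed and the costs may be arbitrary real random variables. In particular, the bounded support in the theorem of Eichhorn and Römisch can be replaced by finite second moments. Limit theorems for optimal values follow.

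*Key words:* stochastic programming; mixed-integer optimization; random recourse; sample average approximation; Donsker class; Kronecker's theorem; subsampling

*MSC2020 subject classification:* Primary: 90C15; secondary: 90C11, 60F17

## 1. Introduction.

When the distribution $P$ in a stochastic program is replaced by the empirical measure $P_n$ of an independent sample, the objective and the optimal value become random. To assess the resulting error, one needs a central limit theorem that is uniform in the first-stage decision. In other words, the integrands should form a $P$-Donsker class. Integer recourse makes this difficult, because the integrands are then discontinuous and nonconvex.

For mixed-integer recourse, Schultz [17] obtained convergence rates, and Pflug, Ruszczyński and Schultz [13] proved a uniform law of large numbers. The Donsker property was established by Eichhorn and Römisch [6, Theorem 3.1]. They assume bounded support, deterministic costs and a deterministic rational recourse matrix. These assumptions reduce the second-stage value function to a fixed finite number of Lipschitz pieces. Random costs with a fixed recourse matrix appear in the stability analysis of Römisch and Vigerske [15]. Random recourse matrices without integrality are treated by Römisch and Wets [16].

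Later limit theorems for discontinuous objectives rest on entropy bounds that are uniform over all discrete measures. Krätschmer [8, 9] derives limit distributions and error bounds, also for risk averse models. His application to mixed-integer recourse again uses finitely many pieces and compact support. Nguyen, Westerhout and Guo [12] treat integrands definable in an o-minimal structure. This covers mixed-integer recourse with arbitrary random data and a square integrable envelope, provided that the integer variables range over a fixed finite set. It does not cover general integer variables, since rounding on the whole real line is not definable in such a structure.

In this paper the support and the integer variables may be unbounded, and all second-stage data may be random. The recourse matrix may have a continuous distribution. Its realizations are then irrational, the second-stage infimum need not be attained, and the integrand may be nowhere continuous in the first-stage decision. Our main result, Theorem 3.1, assumes a bounded first-stage set and the finiteness, density and rationality conditions (A1)–(A3) of §2. It states that the integrands form a Donsker class whenever

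$$\int_0^\infty \big\|F\,\mathbf 1_{\{H>u^2\}}\big\|_{P,2}\,du<\infty .$$

Here $F$ is an envelope and $H$ is a logarithmic measure of the size of a scenario. In the setting of [6], both $F$ and $H$ are bounded. The condition is necessary for a family of programs with one integer variable (§5.1). The theorem also applies to programs whose uniform entropy is infinite for every envelope (§5.2), so it does not follow by verifying the hypotheses used in [6, 8, 12].

For a fixed rational recourse matrix we obtain more. Under a logarithmic integrability condition on the data, the integrality gaps form a Donsker class. If, in addition, the first-stage set is a polytope, the uniform central limit theorem is equivalent to the pointwise one (Theorem 3.2).

The proof has two main steps. First, the second-stage value agrees with a piecewise affine function of controlled complexity, except at decisions that are algebraically related to the scenario. Second, almost surely no decision in $\mathbb R^m$ is exceptional for more than $m$ sample points. Together these facts bound the Vapnik–Chervonenkis (VC) dimension on the sample.

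Several ingredients come from earlier work. Diophantine approximation along irrational directions is a familiar tool in integer programming; see Basu et al. [1] and Dadush, Dey and Vielma [5]. The proximity argument for fixed recourse goes back to Blair and Jeroslow [2] and Cook et al. [4]. We bound VC dimensions by counting sign patterns, as do Goldberg and Jerrum [7]. Sontag [18] observed that dimension counting restricts the shattering of points in general position. Summing bounds over a partition of the sample space follows van der Vaart [19]. The lower bound in §5.1 is modeled on the theory of the empirical characteristic function (Marcus [11]).

The model is described in §2. The limit theorems for the objectives are proved in §3 and transferred to optimal values and confidence intervals in §4. The examples in §5 test the hypotheses. Two auxiliary proofs are given in the appendix.

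## 2. Framework.

Let $\xi=(\eta,\zeta)$ be a random vector with distribution $P$ on a Borel set $\Xi\subset\mathbb R^k\times\mathbb R^{k'}$. We allow $k=0$, in which case $\xi=\zeta$. Let $X\subset\mathbb R^m$ be a nonempty bounded Borel set and let $c\in\mathbb R^m$. Writing $Pf=\int f\,dP$, we consider

$$v(P):=\inf\{Pf_x: x\in X\},\qquad f_x(\xi):=c'x+\phi(\xi,x), \tag{1}$$

where

$$\phi(\xi,x):=\inf\big\{q(\xi)'y:\ W(\xi)y=h(\xi)-T(\xi)x,\ \ y\in\mathbb Z_+^{\hat m}\times\mathbb R_+^{\bar m}\big\}. \tag{2}$$

The system has $r$ rows. Its data have the form

$$(q,W,h,T)(\xi)=\sum_{|\alpha|\le D}(q_\alpha,W_\alpha,h_\alpha,T_\alpha)(\zeta)\,\eta^\alpha, \tag{3}$$

with multi-indices $\alpha\in\mathbb Z_+^k$ and Borel coefficient functions. We use the following assumptions.

**(A1)** The value $\phi(\xi,x)$ is finite for all $(\xi,x)\in\Xi\times X$.

**(A2)** If $k\ge1$, the conditional distribution of $\eta$ given $\zeta$ has a jointly Borel Lebesgue density $p(\eta\mid\zeta)$. If $k=0$, we put $p:=1$.

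**(A3)** The matrices $W_\alpha(\zeta)$ are rational, and one of the following holds:

- (a) $k=0$;
- (b) the functions $q_\alpha$ and $W_\alpha$ take only finitely many values;
- (c) the vectors $q_\alpha(\zeta)$ are rational.

**Remark 2.1.** Case (a) admits every distribution of $(q,W,h,T)$ for which $W$ has rational values. It contains the model of [6], where relatively complete recourse and dual feasibility imply (A1). Case (b) contains the situation in which some entries of $(q,W,h,T)$ have a joint density, the other entries are constants, and the constant entries of $W$ are rational. We assume neither dual feasibility nor attainment in (2).

Let $\mathcal F:=\{f_x:x\in X\}$. An *envelope* of $\mathcal F$ is a Borel function $F:\Xi\to[0,\infty)$ with $|f_x|\le F$ for all $x\in X$. Let $a(\zeta)$ be the largest absolute value of an entry of a coefficient in (3). Let $b(\zeta)$ be the least common denominator of the entries of all $W_\alpha(\zeta)$, including those of all $q_\alpha(\zeta)$ when case (c) is used. Given an envelope $F$, define

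$$H(\xi):=\log\big(3+|\eta|+a(\zeta)+b(\zeta)+p(\eta\mid\zeta)+F(\xi)\big). \tag{4}$$

Let $\xi_i=(\eta_i,\zeta_i)$, $i\in\mathbb N$, be independent copies of $\xi$, realized as coordinates on the completed product space. Put

$$P_n:=\frac1n\sum_{i=1}^n\delta_{\xi_i},\qquad \mathbb G_n:=\sqrt n\,(P_n-P).$$

We write $\|\cdot\|_{Q,2}$ for the norm of $L_2(Q)$. A class $\mathcal G\subset L_2(P)$ is *$P$-Donsker* if $\mathbb G_n$ converges weakly in $\ell^\infty(\mathcal G)$ to a tight limit. Weak convergence, denoted by $\rightsquigarrow$, is understood as in van der Vaart and Wellner [20].

The function $\phi$ is jointly Borel. Indeed, it is a countable infimum of values of linear programs, and these are semialgebraic functions of their data. The suprema of empirical and symmetrized processes used below are therefore suprema of jointly Borel functions over Borel subsets of $X$ or $X^2$. Such suprema are universally measurable, which justifies symmetrization and the use of Fubini's theorem.

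## 3. Limit theorems for the objectives.

Our main result is the following.

**Theorem 3.1.** *Consider the model (1)–(3) with $X$ bounded, and assume (A1)–(A3). Suppose that $\mathcal F$ has an envelope $F$ such that*

$$\int_0^\infty\big\|F\,\mathbf 1_{\{H>u^2\}}\big\|_{P,2}\,du<\infty. \tag{5}$$

*Then $\mathcal F$ is $P$-Donsker. That is,*

$$\sqrt n\,(P_n-P)\rightsquigarrow G_P\quad\text{in }\ell^\infty(\mathcal F),$$

*where $G_P$ is a tight centered Gaussian process with covariance $Pfg-Pf\,Pg$.*

**Remark 3.1.** Since $H>1$, condition (5) implies $PF^2<\infty$. It holds if, for some $\varepsilon>0$,

$$P\big[F^2H\log^{1+\varepsilon}(1+H)\big]<\infty. \tag{6}$$

To see this, apply the Cauchy–Schwarz inequality on $[1,\infty)$ with the weight $u\log^{1+\varepsilon}(1+u)$.

For example, suppose that $\xi=\eta$. By Hölder's inequality, (6) holds if $PF^{2+\varepsilon}<\infty$, $E|\eta|^\varepsilon<\infty$ and $p\in L_{1+\varepsilon}(\mathbb R^k)$. This covers the second stage

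$$\inf\{\hat q'y+\|\hat Wy-h+Tx\|_1: y\in\mathbb Z_+^{\hat m}\}$$

with constant $\hat q\ge0$ and nondegenerate Gaussian $(\hat W,h,T)$, whose value lies between $0$ and $\|h-Tx\|_1$.

The proof of Theorem 3.1 occupies §§3.1 and 3.2. Unless stated otherwise, $C$ denotes constants that depend only on the dimensions, $D$, $c$ and $X$. Their values may change from line to line.

### 3.1. Structure of the second stage.

A finite list of affine functions divides $\mathbb R^m$ into *cells*, the nonempty sets on which the vector of their signs in $\{-,0,+\}$ takes a given value. A function $\psi:\mathbb R^m\to\mathbb R$ has *complexity at most $N$* if there is a list of at most $N$ affine functions such that $\psi$ is affine on each cell. Continuity is not required.

In this subsection we fix one scenario. Thus $q(Y),W(Y),h(Y),T(Y)$ are polynomials of degree at most $D$ in indeterminates $Y=(Y_1,\dots,Y_k)$, and they are evaluated at a point $\eta\in\mathbb R^k$. We suppose that $W(Y)$ has *integer* coefficients, and we write $\phi(x)$ for the value (2).

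Let $K\subset\mathbb R$ be the field generated by the coefficients of the data. We call $x\in\mathbb R^m$ *regular* if the components of $\eta$ are algebraically independent over $K(x)$. For $k=0$, every $x$ is regular.

We associate some polynomial matrices with the data. Let $J$ be a set of column indices. Split it into the indices $\hat J$ of integer variables and the indices $\bar J$ of continuous variables. The subscript $J$ on $W$ or $q$ denotes restriction to $J$. The empty minor of a matrix is $1$.

By Cramer's rule, we can choose a matrix $N_J(Y)$ whose rows form a basis of the left kernel of $W_{\bar J}(Y)$ over $\mathbb Q(Y)$, and whose nonzero entries are minors of $W_{\bar J}(Y)$ up to sign. Expand

$$N_J(Y)W_J(Y)=\sum_{|\alpha|\le(r+1)D}M_{J,\alpha}Y^\alpha .$$

Let $M_J$ be the integer matrix obtained by stacking the $M_{J,\alpha}$. Its columns with indices in $\bar J$ vanish. Put

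$$A_J(Y):=\begin{pmatrix}W_J(Y)\\ M_J\end{pmatrix}.$$

For each minimal linearly dependent set of columns of $A_J(Y)$, Cramer's rule gives a kernel vector with that support whose nonzero entries are minors of $A_J(Y)$ up to sign. Let $\Gamma_J\subset\mathbb Z[Y]^J$ consist of one such vector for each of these sets, together with its negative.

Let $\mathcal D$ be the set of nonzero polynomials among

- the minors of the matrices $A_J(Y)$, and
- if $k\ge1$, the polynomials $q_J(Y)'\gamma(Y)$ with $\gamma\in\Gamma_J$,

where $J$ runs through all index sets. The set $\mathcal D$ depends only on $q(Y)$ and $W(Y)$. It has at most $C$ members, each of degree at most $C$. Define

$$\delta:=\min\{|\Pi(\eta)|:\Pi\in\mathcal D\}\le1. \tag{7}$$

For $k=0$ we have $\delta=1$, because $\mathcal D$ then consists of nonzero integers.

**Proposition 3.1.** *Let the components of $\eta$ be algebraically independent over $K$. Let $L\ge2$ bound $|\eta|$, the absolute values of all coefficients of the data, and $\sup_{x\in X}|\phi(x)|$. Then $\delta>0$, and there is a function $\psi$ of complexity at most $(L/\delta)^C$ such that*

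$$\phi(x)=\psi(x)\quad\text{for every regular }x\in X.$$

**Proof.** The members of $\mathcal D$ are nonzero polynomials over $K$, so $\delta>0$. Put $B:=L/\delta$. All polynomials constructed above have coefficients bounded by $L^C$, and the same bound holds for their values at $\eta$. Data written without an argument are evaluated at $\eta$. We identify vectors supported in $J$ with elements of $\mathbb R^J$. The proof has five parts.

(a) *Recession directions.* Evaluation at $\eta$ embeds $\mathbb Q(Y)$ into $\mathbb R$ and preserves the ranks of all submatrices. Fix $J$, let $\pi:\mathbb R^J\to\mathbb R^{\hat J}$ be the coordinate projection, and set

$$E_J:=\ker A_J(\eta),\qquad U_J:=\{z\in\mathbb R^{\hat J}: M_J(z,0)=0\}.$$

Then $\pi(E_J)=U_J$. The inclusion $\subset$ holds because the $\bar J$-columns of $M_J$ vanish. Conversely, $z\in U_J$ implies $N_J(\eta)W_{\hat J}z=0$. Hence $W_{\hat J}z$ lies in the range of $W_{\bar J}$, and $z$ extends to an element of $E_J$. Fix a linear map $\sigma:U_J\to E_J$ with $\pi\sigma=\mathrm{id}$.

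The extreme rays of the cone $E_J\cap\mathbb R_+^J$ are spanned by kernel vectors of minimal support. This cone is therefore generated by the vectors $\gamma(\eta)$ with $\gamma$ in

$$\Gamma_J^+:=\{\gamma\in\Gamma_J:\gamma(\eta)\ge0\}.$$

Write $\gamma(Y)=\sum_\alpha\gamma_\alpha Y^\alpha$. Since $M_J\gamma(Y)=0$, every $\pi\gamma_\alpha$ is an integer vector in $U_J$. Let $V_\gamma$ be the real span of the vectors $\pi\gamma_\alpha$.

(b) *Returning to the lattice.* We claim that for $\gamma\in\Gamma_J^+$ and $w\in V_\gamma$ there are numbers $\lambda_\nu\to+\infty$ and vectors $e_\nu\in E_J$ with $e_\nu\to0$ such that

$$w+\pi\big(\lambda_\nu\gamma(\eta)+e_\nu\big)\in\mathbb Z^{\hat J}. \tag{8}$$

Write $w=\sum_\alpha s_\alpha\pi\gamma_\alpha$. The finitely many monomials $\eta^\alpha$ involved are linearly independent over $\mathbb Q$. By Kronecker's theorem, the set $\{(\lambda\eta^\alpha)_\alpha:\lambda\ge\lambda_0\}$ is thus dense modulo $1$ for every $\lambda_0$. Choose $\lambda_\nu\to+\infty$ and integers $n_{\alpha,\nu}$ with

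$$\varepsilon_{\alpha,\nu}:=n_{\alpha,\nu}-s_\alpha-\lambda_\nu\eta^\alpha\to0,$$

and put $e_\nu:=\sigma\big(\sum_\alpha\varepsilon_{\alpha,\nu}\pi\gamma_\alpha\big)$. The vector in (8) then equals $\sum_\alpha n_{\alpha,\nu}\pi\gamma_\alpha$, which proves the claim.

Suppose now that $J$ is the support of a point $y$ that is feasible in (2) for some $x\in X$. Then

$$q_J'\gamma(\eta)\ge0\quad\text{for all }\gamma\in\Gamma_J^+. \tag{9}$$

Indeed, apply (8) with $w=0$. Since $y>0$ on $J$, the point $y+\lambda_\nu\gamma(\eta)+e_\nu$ is feasible for large $\nu$. If (9) failed, the cost of these points would tend to $-\infty$.

(c) *Linear programs that bound $\phi$ from above.* For every $J$, put

$$\Gamma_J^0:=\{\gamma\in\Gamma_J^+:q_J'\gamma(\eta)=0\},\qquad V_J:=\sum_{\gamma\in\Gamma_J^0}V_\gamma .$$

For $z\in\mathbb Z^{\hat J}$ define

$$\psi_{J,z}(x):=\inf\{q_J'y:\ y\in\mathbb R^J,\ y>0,\ W_Jy=h-Tx,\ \pi y\in z+V_J\}. \tag{10}$$

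Although (10) has no integrality constraint,

$$\psi_{J,z}(x)\ge\phi(x)\quad\text{for all }x\in X. \tag{11}$$

To see this, let $y$ be feasible in (10), and write $\pi y=z+\sum_{\gamma\in\Gamma_J^0}w_\gamma$ with $w_\gamma\in V_\gamma$. Apply (8) to each pair $(\gamma,w_\gamma)$. The points

$$y+\sum_{\gamma\in\Gamma_J^0}\big(\lambda_{\gamma,\nu}\gamma(\eta)+e_{\gamma,\nu}\big)$$

satisfy the equations and integrality constraints of (2). They are nonnegative for large $\nu$, and their costs converge to $q_J'y$. This proves (11).

(d) *Few of these programs suffice at regular points.* Let $x\in X$ be regular. Let $y$ be feasible in (2) with $q'y\le\phi(x)+1$, and let $J$ be its support. Consider the polynomial vector

$$N_J(Y)\big(W_J(Y)y-h(Y)+T(Y)x\big).$$

The continuous components of $y$ do not occur in it, so its coefficients belong to $K(x)$. It vanishes at $\eta$. By regularity it vanishes identically.

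Hence $M_Jy$ is the vector of coefficients of $N_J(Y)(h(Y)-T(Y)x)$. Together with $W_Jy=h-Tx$, this gives $|A_J(\eta)y|\le L^C$. By Cramer's rule and (7), all vertices of the polyhedron

$$\{\tilde y\in\mathbb R_+^J:A_J(\eta)\tilde y=A_J(\eta)y\}$$

have norm at most $B^C$. The Minkowski–Weyl decomposition now yields

$$y=y^0+\sum_{\gamma\in\Gamma_J^+}\lambda_\gamma\gamma(\eta),\qquad y^0\ge0,\quad |y^0|\le B^C,\quad\lambda_\gamma\ge0. \tag{12}$$

We may assume that $\lambda_\gamma\le B^C$ for $\gamma\notin\Gamma_J^0$. If $k\ge1$, this follows from (7) and (9), which give

$$\delta\sum_{\gamma\in\Gamma_J^+\setminus\Gamma_J^0}\lambda_\gamma\le q_J'y-q_J'y^0\le B^C .$$

If $k=0$, the vectors $\gamma$ are integral. We then replace each positive $\lambda_\gamma$ by the number in $(0,1]$ congruent to it modulo $1$. This preserves feasibility and the support, and by (9) it does not increase the cost.

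Now put

$$z:=\pi y-\sum_{\gamma\in\Gamma_J^0}\sum_\alpha\lfloor\lambda_\gamma\eta^\alpha\rfloor\,\pi\gamma_\alpha .$$

This vector is integral, and $\pi y\in z+V_J$. Substituting (12) leaves only the fractional parts of the numbers $\lambda_\gamma\eta^\alpha$ for $\gamma\in\Gamma_J^0$. Hence $|z|\le B^{C_1}$, with a constant $C_1$ independent of $x$ and $y$. Moreover, $\psi_{J,z}(x)\le q'y$. In view of (11), we conclude that

$$\phi(x)=\min\{\psi_{J,z}(x):\ J\text{ arbitrary},\ z\in\mathbb Z^{\hat J},\ |z|\le B^{C_1}\} \tag{13}$$

for every regular $x\in X$.

(e) *Counting pieces.* Add the inequality $q_J'y<s$ to the constraints in (10), and eliminate $y$ by the Fourier–Motzkin method. The result is a system of at most $C$ strict or weak linear inequalities in $(x,s)$. Each of them is either free of $s$ or bounds $s$ from below.

Thus $\psi_{J,z}$ equals $+\infty$ outside a set described by at most $C$ affine inequalities. On that set it is a maximum of at most $C$ affine functions, where $\max\emptyset=-\infty$.

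There are at most $B^C$ pairs $(J,z)$ in (13). List all affine functions that describe their domains, and all differences of two affine functions occurring in any of their maxima. This list has at most $B^C$ members. On each of its cells, the right-hand side of (13) is affine, identically $+\infty$, or identically $-\infty$. Cells of the last two kinds contain no regular point of $X$. Define $\psi$ as $0$ on those cells and as the right-hand side of (13) elsewhere. $\square$

### 3.2. Passage to the sample.

For a scenario $\xi$, multiply the constraints in (2) by $b(\zeta)$. This leaves $\phi$ unchanged and makes the coefficients of $W$ integral. The field $K$, the notion of regularity and the number $\delta=\delta(\xi)$ are then defined as in §3.1.

The decisions that are not regular for a given scenario may be dense in $X$. The next lemma shows that they affect only a few terms of a sample average.

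**Lemma 3.1.** *Assume (A2) and (A3). Almost surely, the components of each $\eta_i$ are algebraically independent over the coefficient field of $\xi_i$, and*

$$\#\{i\in\mathbb N: x\text{ is not regular for }\xi_i\}\le m\quad\text{for every }x\in\mathbb R^m .$$

**Proof.** We may assume $k\ge1$. Let $K_\infty$ be the countable field generated by the coefficients in (3) at all of $\zeta_1,\zeta_2,\dots$. Conditionally on this sequence, $(\eta_1,\dots,\eta_n)$ has a density for each $n$. There are only countably many nonzero polynomials over $K_\infty$, and each has a Lebesgue null zero set. Hence, almost surely, all components of all $\eta_i$ are jointly algebraically independent over $K_\infty$.

Fix such a realization, and suppose that $x$ is not regular for $m+1$ indices $i$. For each of them, the components of $\eta_i$ are algebraically dependent over $K_\infty(x)$. The field generated by $x$ and these $\eta_i$ therefore has transcendence degree at most

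$$m+(m+1)(k-1)=(m+1)k-1$$

over $K_\infty$. But it contains $(m+1)k$ algebraically independent elements, a contradiction. $\square$

The function $\delta$ is Borel, since for $k\ge1$ only countably many sets $\mathcal D$ occur. It is almost surely positive by Lemma 3.1. Put

$$\kappa:=H+\log(1/\delta),$$

with $\kappa:=H$ on the null set where $\delta=0$.

**Lemma 3.2.** *Under the assumptions of Theorem 3.1, condition (5) remains true with $\kappa$ in place of $H$.*

We also need a Donsker criterion that refers only to the behavior of a class on the sample.

**Proposition 3.2.** *Let $(\xi,x)\mapsto g_x(\xi)$ be a real Borel function on $\Xi\times X$ with envelope $\bar g$, and let $\kappa:\Xi\to[1,\infty)$ be any Borel function such that*

$$\int_0^\infty\big\|\bar g\,\mathbf 1_{\{\kappa>u^2\}}\big\|_{P,2}\,du<\infty .$$

*Suppose that, for some constant $C_0$, almost every sample sequence admits functions $\psi_i$ of complexity at most $\exp(C_0\kappa(\xi_i))$ with*

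$$\#\{i: g_x(\xi_i)\ne\psi_i(x)\}\le m\quad\text{for every }x\in X.$$

*Then $\{g_x:x\in X\}$ is $P$-Donsker.*

Lemma 3.2 and Proposition 3.2 are proved in the appendix.

**Proof of Theorem 3.1.** Fix a sample sequence with the properties in Lemma 3.1. Proposition 3.1 applies to $\xi_i$ with $L=\exp(CH(\xi_i))$. After adding $c'x$, it gives a function $\psi_i$ of complexity at most $\exp(C\kappa(\xi_i))$ that equals $f_x(\xi_i)$ whenever $x\in X$ is regular for $\xi_i$. By Lemma 3.1, for each $x$ there are at most $m$ indices at which equality fails. By Lemma 3.2, we may apply Proposition 3.2 with $g_x=f_x$ and $\bar g=F$. The multivariate central limit theorem identifies the limit. $\square$

### 3.3. Fixed recourse.

For a deterministic rational matrix $W$, the logarithmic weight is needed only on the costs. Let $\phi^{LP}$ be the value of (2) without the integrality constraints.

**Theorem 3.2.** *Let $X$ be bounded, let $W$ be a fixed rational matrix, and let $q,h,T$ be arbitrary Borel functions of $\xi$. Assume (A1) and*

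$$\int_0^\infty\big\|\,|q|\,\mathbf 1_{\{\log(3+|h|+|T|)>u^2\}}\big\|_{P,2}\,du<\infty. \tag{14}$$

*Then the following statements hold.*

(i) *The class $\{\phi(\cdot,x)-\phi^{LP}(\cdot,x):x\in X\}$ is $P$-Donsker.*

(ii) *If $\mathcal F$ has a square integrable envelope, then $\mathcal F$ is $P$-Donsker.*

(iii) *If $X$ is a polytope, then $\mathcal F$ is $P$-Donsker if and only if $Pf_x^2<\infty$ for every $x\in X$.*

*Given (A1), both (14) and the hypothesis of (ii) follow from*

$$P\big[|q|^2(1+|h|^2+|T|^2)\big]<\infty. \tag{15}$$

**Proof.** Here constants may also depend on $W$. After scaling the constraints by a fixed integer, we may assume that $W$ is integral. Let $\Gamma$ be the finite set of primitive integer vectors of minimal support in $\ker W$.

Fix $(\xi,x)$. By (A1), we have $q'\gamma\ge0$ for every nonnegative $\gamma\in\Gamma$. The relaxation therefore has an optimal vertex $y^*$, and $|y^*|\le C|h-Tx|$.

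Let $y$ be feasible in (2). Write $y-y^*=\sum_{\gamma\in\Gamma}\lambda_\gamma\gamma$ with $\lambda_\gamma\ge0$, using only vectors $\gamma$ that are sign-compatible with $y-y^*$. The point $y-\sum_\gamma\lfloor\lambda_\gamma\rfloor\gamma$ lies componentwise between $y^*$ and $y$. It is feasible in (2) and has distance at most $C$ from $y^*$. Consequently,

$$0\le\phi-\phi^{LP}\le C|q|,\qquad |\phi|\le C|q|(1+|h|+|T|). \tag{16}$$

By duality, $\phi^{LP}(\xi,\cdot)$ agrees on $X$ with a maximum of at most $C$ affine functions, one for each minimal face of $\{u:W'u\le q\}$. This maximum has complexity at most $C$.

Put $\kappa:=\log(3+|h|+|T|)$. If $q\ne0$, apply Proposition 3.1 with $k=0$ to the cost vector $q/|q|$. By (16) we may take $L=e^{C\kappa}$. It follows that $\phi-\phi^{LP}$ agrees on all of $X$ with a function of complexity at most $e^{C\kappa}$. This is trivially true if $q=0$. Proposition 3.2 with $\bar g=C|q|$ proves (i).

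Let $f_x^{LP}:=c'x+\phi^{LP}(\cdot,x)$. If these functions have a square integrable envelope, they form a Donsker class, by Proposition 3.2 with $\kappa\equiv1$. Sums preserve asymptotic tightness in $\ell^\infty(X)$, so (i) then shows that $\mathcal F$ is Donsker. Under the hypothesis of (ii), $F+C|q|$ is such an envelope, because (14) implies $P|q|^2<\infty$.

In (iii), square integrability is clearly necessary. Conversely, suppose that every $f_x$ is square integrable. By (16), so is every $f_x^{LP}$. Let $x_1,\dots,x_N$ be the vertices of $X$, let $\bar x$ be their mean, and put

$$M:=|f^{LP}_{\bar x}|+\max_j|f^{LP}_{x_j}|\in L_2(P).$$

Convexity gives $f_x^{LP}\le M$ on $X$. For each $x\in X$ there is $\tilde x\in X$ with $\bar x=x/N+(1-1/N)\tilde x$, so convexity also gives $f_x^{LP}\ge-2NM$. Thus $2NM$ is the required envelope.

The final assertion follows from (16) and the inequality $\mathbf 1_{\{\kappa>u^2\}}\le e^{-u^2}(3+|h|+|T|)$. $\square$

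**Remark 3.2.** In [6], the cost $q$ is constant and $h,T$ are affine in $\xi$. Condition (15) then follows from $E|\xi|^2<\infty$. No weaker condition on $P$ serves all programs of that form, since the absolute value of any component of $\xi$ is a possible second-stage value. For (14) it is enough that $E\log^{1+\varepsilon}(3+|\xi|)<\infty$ for some $\varepsilon>0$.

## 4. Optimal values and confidence intervals.

We pass to optimal values by the method of [6]. For $\varepsilon\ge0$ let

$$S_\varepsilon:=\{x\in X:Pf_x\le v(P)+\varepsilon\}.$$

**Corollary 4.1.** *Under the assumptions of Theorem 3.1 or of Theorem 3.2(ii),*

$$\sqrt n\,\big(v(P_n)-v(P)\big)\rightsquigarrow Z_P:=\lim_{\varepsilon\downarrow0}\ \inf_{x\in S_\varepsilon}G_Pf_x. \tag{17}$$

*If, in addition, $X$ is compact and $\phi(\xi,\cdot)$ is almost surely lower semicontinuous on $X$, then $S_0\neq\emptyset$ and $Z_P=\min_{x\in S_0}G_Pf_x$ almost surely. In that case $Z_P$ is normal whenever the solution is unique.*

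**Proof.** The infimum functional on $\ell^\infty(X)$ is Hadamard directionally differentiable. Its derivative at $\vartheta$ in direction $g$ is

$$\lim_{\varepsilon\downarrow0}\,\inf\{g(x):\vartheta(x)\le\inf\vartheta+\varepsilon\}.$$

This formula is due to Lachout; see [6, Proposition 4.1], and [12, Theorem 2.1] for arbitrary sets $X$. The delta method [6, Theorem 4.1] gives (17).

Under the additional assumptions, any minimizing sequence for (1) has a subsequence $x_\nu$ converging to some $x^*\in X$. By Fatou's lemma, $x^*\in S_0$. Lower semicontinuity and dominated convergence give $P(f_{x^*}-f_{x_\nu})^+\to0$. Since also $Pf_{x_\nu}\to Pf_{x^*}$, we obtain $f_{x_\nu}\to f_{x^*}$ in $L_1(P)$. The square integrable envelope yields convergence in $L_2(P)$.

Almost all paths of $G_P$ are continuous for the $L_2(P)$ distance [20, Example 1.5.10]. For such a path, choose $x_\nu\in S_{1/\nu}$ with $G_Pf_{x_\nu}\to Z_P$. The preceding argument gives $Z_P=G_Pf_{x^*}$ for some $x^*\in S_0$. On the other hand, $Z_P\le G_Pf_x$ for every $x\in S_0$. $\square$

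Under a uniform entropy hypothesis, the reduction to exact minimizers was obtained by Krätschmer [8, Theorem 2.2].

Subsampling needs only the convergence (17). Choose $n'=n'(n)\to\infty$ with $n'/n\to0$. For each subset $I\subset\{1,\dots,n\}$ of size $n'$, let $P_I$ be the empirical measure of $(\xi_i)_{i\in I}$. Let $z_{n,\alpha}$ be the lower $\alpha$-quantile of the numbers $\sqrt{n'}\,(v(P_I)-v(P_n))$. The theorem of Politis and Romano [14, Theorem 2.1] gives the following.

**Corollary 4.2.** *Under the assumptions of Theorem 3.1 or of Theorem 3.2(ii), suppose that $Z_P$ has a continuous distribution function. Then, for $0<\alpha<1$, the interval*

$$\big[v(P_n)-n^{-1/2}z_{n,1-\alpha/2},\ \ v(P_n)-n^{-1/2}z_{n,\alpha/2}\big]$$

*contains $v(P)$ with probability tending to $1-\alpha$.*

## 5. Examples.

Throughout this section, $X=[0,1]$, $c=0$ and $\rho(s):=\operatorname{dist}(s,\mathbb Z)$. Absolute values, inequalities and free variables are brought into the form (2) in the usual way.

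### 5.1. The integrability condition is sharp.

Let $(A,R)$ have any joint distribution with $R\ge3$, $0\le A\le R$ and $EA^2<\infty$. Let $\theta$ and $U$ be uniform on $[0,1]$ and $[1,2]$, independent of each other and of $(A,R)$. Consider

$$\begin{aligned}f_x&=\min\{A(y_2+y_3):\ y_1+y_2-y_3=\theta+URx,\ y_1\in\mathbb Z_+,\ y_2,y_3\ge0\}\\&=A\,\rho(\theta+URx).\end{aligned} \tag{18}$$

Assumptions (A1)–(A3) hold with $k=0$. With $F=A$ we have $\log R\le H\le3\log R$. Hence (5) is equivalent to

$$\int_0^\infty\big\|A\,\mathbf 1_{\{\log R>u^2\}}\big\|_{P,2}\,du<\infty. \tag{19}$$

**Proposition 5.1.** *The class (18) is $P$-Donsker if and only if (19) holds. If (19) fails, then*

$$\sqrt n\,\big(v(P_n)-v(P)\big)\to-\infty\quad\text{in probability}.$$

**Proof.** Sufficiency follows from Theorem 3.1. Suppose that (19) fails.

We have $Pf_x=EA/4$ for every $x$. The centered Gaussian process $(G_x)_{x\in\mathbb R}$ with the covariances of $A\rho(\theta+URx)$ is stationary. Its canonical semimetric $d$ is continuous and satisfies

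$$d(x,\tilde x)^2=E\big[A^2\omega(UR(x-\tilde x))\big],\qquad\omega(s):=\int_0^1(\rho(t+s)-\rho(t))^2\,dt .$$

The function $\omega$ is nonnegative, even and $1$-periodic, with mean $\bar\omega>0$. For $s\ge1$,

$$E\,\omega(Us)=\frac1s\int_s^{2s}\omega(t)\,dt\ge\frac{\lfloor s\rfloor}{s}\,\bar\omega\ge\frac{\bar\omega}2 .$$

The multiples of $e^{-u^2}$ in $[0,1]$ therefore have mutual $d$-distances at least

$$\tau(u):=(\bar\omega/2)^{1/2}\,\big\|A\,\mathbf 1_{\{\log R>u^2\}}\big\|_{P,2}.$$

There are at least $e^{u^2}$ such points. Hence the covering numbers satisfy $\sqrt{\log N(\varepsilon,X,d)}\ge u$ whenever $2\varepsilon<\tau(u)$. By Fubini's theorem,

$$\int_0^\infty\sqrt{\log N(\varepsilon,X,d)}\,d\varepsilon\ge\frac12\int_0^\infty\tau(u)\,du=\infty .$$

By Fernique's theorem, a stationary Gaussian process with continuous covariance has infinite expected supremum on an interval on which this integral diverges [10, Theorem 13.3]. By symmetry, there are finite sets $X_j\subset X$ with $E\min_{x\in X_j}G_x\to-\infty$. The Gaussian Poincaré inequality bounds the variances of these minima by $\max_x\operatorname{Var}G_x\le EA^2$. The minima therefore tend to $-\infty$ in probability. Finally, for each fixed $j$,

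$$\sqrt n\,\big(v(P_n)-v(P)\big)=\inf_{x\in X}\mathbb G_nf_x\le\min_{x\in X_j}\mathbb G_nf_x\rightsquigarrow\min_{x\in X_j}G_x .$$

Letting first $n$ and then $j$ tend to infinity proves the divergence, which excludes the Donsker property. $\square$

For a concrete case, take $A=1$ and

$$\mathbb P(\log R>s)=\frac1{s(\log s)^2(\log\log s)^2}\quad\text{for large }s.$$

Then (19) fails, although (6) holds with $\varepsilon=0$. So $\varepsilon$ cannot be removed from (6).

In this case we may also divide the constraint in (18) by $UR$. With $\eta:=1/(UR)$ and $\zeta:=\theta$, it becomes

$$\eta(y_1+y_2-y_3)=\eta\theta+x.$$

Now (A1)–(A3) hold with $k=1$, and every term in (4) except the density is bounded. Thus, for a random recourse matrix, bounded data, bounded integrands and the existence of a density do not imply the central limit theorem. The density term in (4) cannot be omitted.

### 5.2. A program with infinite uniform entropy.

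Let $\eta$ be uniform on $[1,2]$, and let

$$f_x(\eta)=\min\{y_0:\ |x-y_1+\eta y_2|\le y_0,\ y\in\mathbb Z_+^3\}.$$

This value is $0$ if $x\in\mathbb Z_+-\eta\mathbb Z_+$ and $1$ otherwise. For irrational $\eta$ it is nowhere continuous in $x$. Theorem 3.1 applies with $F$ and $H$ bounded; the limit process is zero here.

Nevertheless, every set $S\subset[1,2]$ of positive measure contains arbitrarily large shattered sets. Given $N$, the prime number theorem provides primes $p_1<\dots<p_N$ with $p_N/p_1$ arbitrarily close to $1$. Since dilations are continuous in $L_1$, we can choose them, together with an irrational number $t$, so that $tp_i/p_1\in S$ for all $i$. For $I\subset\{1,\dots,N\}$ put

$$w_I:=p_1^{-1}\prod_{i\in I}p_i,\qquad x_I:=\lceil tw_I\rceil-tw_I\in X .$$

Then $f_{x_I}(tp_i/p_1)=0$ if and only if $p_i$ divides $\prod_{j\in I}p_j$, that is, if and only if $i\in I$.

Given any envelope $F$, take $S=\{F\le M\}$ with $M$ large enough that $S$ has positive measure. The uniform measures $Q$ on the shattered sets show that

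$$\sup_QN(\varepsilon\|F\|_{Q,2},\mathcal F,L_2(Q))=\infty$$

for small $\varepsilon$. Removing a null set from $\Xi$ does not change this.

### 5.3. Rationality and the joint density cannot be dropped.

Let $\eta$ and $\theta$ be independent and uniform on $[1,2]$ and $[0,1]$. Put

$$f_x=\inf\big\{y_0+|\theta+\eta y_2-y_3|:\ y_1+\sqrt2\,y_2+s=x,\ |s|\le y_0,\ y\in\mathbb Z^4,\ s\in\mathbb R\big\}.$$

If $x=i+j\sqrt2$ with $i,j\in\mathbb Z$, then $f_x=\rho(\theta+j\eta)$. Every integer $j$ occurs for some $x\in X$. For all other $x\in X$ we have $1\le f_x\le3/2$. Hence $v(P)=1/4$.

Almost surely, $1,\eta_1,\dots,\eta_n$ are linearly independent over $\mathbb Q$. By Kronecker's theorem, a single integer $j$ makes all the numbers $\rho(\theta_i+j\eta_i)$, $i\le n$, arbitrarily small. Therefore

$$v(P_n)=0\quad\text{almost surely for every }n.$$

The data, the density and the integrands are bounded. One irrational constant in the recourse matrix thus destroys even consistency.

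Now multiply the equality constraint by $\eta$, and regard $(\eta,\sqrt2\,\eta)$ as the random vector in (3). All coefficients of $W$ and $q$ become rational, and both components of this vector are uniformly distributed. The integrands are unchanged. Hence the joint density in (A2) cannot be replaced by marginal densities.

## 6. Conclusions.

The central limit theorem for mixed-integer recourse does not require bounded support, deterministic costs or a fixed recourse matrix. For a bounded first-stage set and under (A1)–(A3), it follows from the single condition (5), and this condition is exact for the family (18). For a fixed rational recourse matrix and under (14), the mixed-integer model satisfies the uniform central limit theorem precisely when its linear relaxation does.

We do not claim that (5) is necessary for each individual program, or that the alternatives for the costs in (A3) are the most general possible. Recourse matrices with irrational constants or singular distributions require further hypotheses, as §5.3 shows.

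## Appendix: Proofs.

**Proof of Lemma 3.2.** If $k=0$, then $\kappa=H$. Let $k\ge1$.

There is a constant $c_0>0$ such that every member of $\mathcal D=\mathcal D(\zeta)$ has a coefficient of absolute value at least $c_0/b(\zeta)$. In case (b) of (A3), only finitely many polynomials occur. In case (c), multiplication by $b(\zeta)$ makes all their coefficients integral. Constants in this proof may depend on $c_0$.

Let $D_1\ge1$ bound the degrees of these polynomials. We use the inequality of Brudnyi and Ganzburg [3]. If $Q\subset\mathbb R^k$ is a convex body, $S\subset Q$ has positive measure and $\deg\Pi\le D_1$, then

$$\max_Q|\Pi|\le\Big(\frac{4k\operatorname{vol}Q}{\operatorname{vol}S}\Big)^{D_1}\sup_S|\Pi| .$$

Let $u\ge1$, $R:=e^{u^2}$, $Q:=[-R,R]^k$ and $\beta:=1+(k+5)D_1$. Suppose that $b(\zeta)\le R$ and $\Pi\in\mathcal D(\zeta)$. Equivalence of norms on the polynomials of degree at most $D_1$ gives

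$$\max_Q|\Pi|\ge\max_{[-1,1]^k}|\Pi|\ge\frac1{CR}.$$

Consequently,

$$\operatorname{vol}\{\eta\in Q:|\Pi(\eta)|<R^{-\beta}\}\le CR^kR^{(1-\beta)/D_1}=CR^{-5}.$$

On $\{H\le u^2\}$, each of $F$, $p(\eta\mid\zeta)$, $|\eta|$ and $b(\zeta)$ is at most $R$. Conditioning on $\zeta$ and summing over $\mathcal D(\zeta)$, we obtain

$$P\big[F^2\,\mathbf 1_{\{H\le u^2,\ \delta<R^{-\beta}\}}\big]\le R^2\cdot R\cdot CR^{-5}=Ce^{-2u^2}.$$

It follows that

$$\big\|F\,\mathbf 1_{\{\kappa>(\beta+1)u^2\}}\big\|_{P,2}\le\big\|F\,\mathbf 1_{\{H>u^2\}}\big\|_{P,2}+Ce^{-u^2}\qquad(u\ge1).$$

Since $PF^2<\infty$, integration and a change of variable prove the lemma. $\square$

**Proof of Proposition 3.2.** Put $\mathcal G:=\{g_x:x\in X\}$ and $\mathcal G_A:=\{g_x\mathbf 1_A:x\in X\}$. Write $\|\mathbb G_n\|_{\mathcal H}:=\sup_{f\in\mathcal H}|\mathbb G_nf|$. Constants may depend on $C_0$. We use three standard results from [20].

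(E1) If the subgraphs of a class $\mathcal H$ with envelope $\bar g$ shatter no set of more than $V\ge1$ points, then

$$N(\varepsilon\|\bar g\|_{Q,2},\mathcal H,L_2(Q))\le(2/\varepsilon)^{CV}$$

for $0<\varepsilon<1$ and every probability measure $Q$ with $0<\|\bar g\|_{Q,2}<\infty$ (Theorem 2.6.7).

(E2) For classes with the measurability described in §2, symmetrization and chaining give

$$E\|\mathbb G_n\|_{\mathcal H}\le C\,E^*\!\int_0^{s_n}\sqrt{1+\log N(\varepsilon,\mathcal H,L_2(P_n))}\,d\varepsilon,$$

where $s_n:=\sup_{f\in\mathcal H}\|f\|_{P_n,2}$ (Lemma 2.3.1 and Corollary 2.2.8).

(E3) A class with a square integrable envelope is Donsker if it is totally bounded in $L_2(P)$ and $\mathbb G_n$ is asymptotically uniformly equicontinuous in probability for that distance (Theorems 1.5.4 and 1.5.7).

(a) *The VC dimension on the sample.* Fix a sample sequence as in the hypothesis, and let $u\ge1$. Suppose that the subgraphs $\{(\xi,t):t<g_x(\xi)\}$ shatter $N\ge1$ pairs $(\xi_i,t_i)$ with $\kappa(\xi_i)\le u$. The indices $i$ are distinct, because two pairs with the same first entry cannot be shattered.

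Any $M$ affine functions on $\mathbb R^m$ determine at most $\sum_{j\le m}2^j\binom Mj\le(2M+1)^m$ cells. The combined lists of the $N$ functions $\psi_i$ thus determine at most $(2Ne^{C_0u}+1)^m$ cells. On each of them, the functions $\psi_i-t_i$ are affine and have at most $(2N+1)^m$ sign vectors.

For every $x\in X$, the vector $(\mathbf 1\{t_i<g_x(\xi_i)\})_i$ differs from $(\mathbf 1\{t_i<\psi_i(x)\})_i$ in at most $m$ places. There are at most $(N+1)^m$ choices for these places. Hence

$$2^N\le(2Ne^{C_0u}+1)^m(2N+1)^m(N+1)^m\le(3N)^{3m}e^{C_0mu},$$

and so $N\le Cu$.

Let $A\subset\{\kappa\le u\}$ be a Borel set. Apply (E1) to the restriction of $\mathcal G$ to the sample points in $A$, with $Q=P_n(\cdot\mid A)$. Almost surely, whenever $\|\bar g\mathbf 1_A\|_{P_n,2}>0$,

$$N\big(\varepsilon\|\bar g\mathbf 1_A\|_{P_n,2},\mathcal G_A,L_2(P_n)\big)\le(2/\varepsilon)^{Cu}\qquad(0<\varepsilon<1). \tag{20}$$

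By (E2) and Jensen's inequality,

$$E\|\mathbb G_n\|_{\mathcal G_A}\le C\sqrt u\,\|\bar g\mathbf 1_A\|_{P,2}. \tag{21}$$

(b) *Truncation.* Let $\Xi_j:=\{4^j\le\kappa<4^{j+1}\}$ for $j\ge0$. Integrating over the intervals $[2^{j-1},2^j)$ gives

$$\sum_{j\ge0}2^j\|\bar g\mathbf 1_{\Xi_j}\|_{P,2}\le2\int_0^\infty\big\|\bar g\,\mathbf 1_{\{\kappa>u^2\}}\big\|_{P,2}\,du<\infty .$$

In particular, $\bar g\in L_2(P)$. For $t\ge1$ put $A_t:=\{\kappa\le t,\ \bar g\le t\}$. By (21) and dominated convergence,

$$\sup_nE\|\mathbb G_n\|_{\mathcal G_{\Xi\setminus A_t}}\le C\sum_{j\ge0}2^j\|\bar g\mathbf 1_{\Xi_j\setminus A_t}\|_{P,2}\longrightarrow0\qquad(t\to\infty). \tag{22}$$

(c) *The truncated class.* We follow the proof of [20, Theorem 2.5.2], using only empirical measures. Fix $t$, and let $\mathcal H$ be the class of differences of two members of $\mathcal G_{A_t}$. It is bounded by $2t$. By (20), the $L_2(P_n)$ covering numbers of $\mathcal H$ and of $\{f^2:f\in\mathcal H\}$ at radius $\varepsilon\in(0,1)$ are almost surely at most $(2/\varepsilon)^{C_t}$. The constant $C_t$ is deterministic and independent of $n$. By (E2),

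$$\Delta_n:=\sup_{f\in\mathcal H}|(P_n-P)f^2|\quad\text{satisfies}\quad E\Delta_n\to0 .$$

Given $\varepsilon>0$, choose $n$ and a realization for which (20) holds and $\Delta_n<\varepsilon^2$. A finite $\varepsilon$-net in $\mathcal G_{A_t}$ for $L_2(P_n)$ is then a $2\varepsilon$-net for $L_2(P)$. So $\mathcal G_{A_t}$ is totally bounded in $L_2(P)$.

For $0<\varrho<1$ let $\mathcal H_\varrho:=\{f\in\mathcal H:\|f\|_{P,2}<\varrho\}$. For this class we have $s_n^2\le\varrho^2+\Delta_n$ and $s_n\le2t$. Hence (E2) gives

$$\limsup_{n\to\infty}E\|\mathbb G_n\|_{\mathcal H_\varrho}\le C_t'\int_0^\varrho\sqrt{\log(2/\varepsilon)}\,d\varepsilon\longrightarrow0\qquad(\varrho\downarrow0). \tag{23}$$

(d) *Conclusion.* Since $\|\bar g\mathbf 1_{\Xi\setminus A_t}\|_{P,2}\to0$, part (c) shows that $\mathcal G$ is totally bounded in $L_2(P)$. Multiplication by $\mathbf 1_{A_t}$ does not increase $L_2(P)$ distances, so

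$$\sup_{\|g_x-g_{\tilde x}\|_{P,2}<\varrho}|\mathbb G_n(g_x-g_{\tilde x})|\le\|\mathbb G_n\|_{\mathcal H_\varrho}+2\|\mathbb G_n\|_{\mathcal G_{\Xi\setminus A_t}}.$$

Take expectations, and let $n\to\infty$, $\varrho\downarrow0$ and $t\to\infty$, in this order. By (22) and (23), $\mathbb G_n$ is asymptotically uniformly equicontinuous on $\mathcal G$. Now (E3) completes the proof. $\square$
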